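# BEYOND THE PATH-KERNEL NORM: A SHORT PROOF AND A CORRECTION OF DIMENSION-AWARE BLACK-BOX PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample from a privately trained generator can reveal much less than the generator's weights. The main theorem of *Beyond Worst-Case: Dimension-Aware Privacy for Black-Box Generative Models* quantifies this by a Gaussian privacy envelope whose parameter decays with dataset size and effective dimension. We show that the theorem is false under its printed hypotheses: for an affine generator, the parameter need not decay with dataset size at all. The original argument uses three further conditions, and none of them can be dropped. Under these conditions we give a short, self-contained proof of all three conclusions of the theorem, with explicit constants. The main observation is that the last step of DP–SGD has full support, so the assumed kernel bound makes the mean score a Lipschitz function of the weights. One linear recursion then replaces the stability analysis in function space, and the rate holds almost surely as well as in expectation.

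## 1 INTRODUCTION

Generative models are often trained with DP–SGD (Abadi et al., 2016) and then exposed only through their samples. Membership attacks on such samples tend to be weaker than the privacy budget permits (Annamalai et al., 2024). The manuscript named above, which we cite as [BWC], attributes this to stable training and hidden latent randomness.

Its Theorem 1 compares the laws $P,Q$ of a scalar score under generators trained on neighboring datasets of size $n$. In the notation of §3 and §4.1, it asserts

$$\mathcal T(P,Q)(\alpha)\ge G_{\mu_{\rm eff}}(\alpha+\varepsilon)-\varepsilon\quad\text{for }\alpha\in(\varepsilon,1-\varepsilon),\qquad \varepsilon=\gamma_d+\omega, \tag{1}$$

$$\mu_{\rm eff}\lesssim \frac{\|\Delta f\|_{\mathcal H}}{\sqrt{\mathbb E_W K(W,W)}}, \tag{2}$$

$$\mathbb E\,\mu_{\rm eff}\lesssim\frac1{n\sqrt{C_T\,d_{\rm eff}}}. \tag{3}$$

The substantial claim is (3). In [BWC] it rests on a stability bound in a reproducing kernel Hilbert space (RKHS), derived through five lemmas on second moments, path energies and a direct-sum representation. However, $\mu_{\rm eff}$ is only a difference of two means divided by a standard deviation. We bound that difference directly.

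**We do not prove the theorem under its printed hypotheses alone, because (2) and (3) are false there.** We prove it after adding three conditions that its original proof already uses. Our contributions are the following.

- We prove (1)–(3) under these conditions for DP–SGD with at least two steps (§4.2–4.4). The proof invokes no result of [BWC] and needs no stability bound in the RKHS. Its constants involve neither the path energy nor the number of parameters.
- For scores with Lipschitz parameter gradients, we give a variant that allows any number of steps and needs the hypotheses only on the observed run (§4.5).
- We show that the printed theorem fails, that each added condition is needed, and that the corrected rate is attained (§5).

## 2 RELATED WORK

### 2.1 DP GENERATIVE MODELS

Pierquin et al. (2025; 2026) prove amplification for linear generators with hidden Gaussian inputs. Min & Shen (2026) study full synthetic releases after noisy SGD. They note that replacing a record can move the weights by order $1/n$, the same order as the training noise, and this balance also drives our main counterexample. Linear losses are a standard test case for DP–SGD (Steinke et al., 2024).

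The only earlier argument for (1)–(3) that we have seen is that of [BWC]. The journal article *Quantifying observable privacy in differentially private generative models under black-box access* appears to be a later version of it. We have not seen that article's full text, so our numbering and corrections refer only to the manuscript.

### 2.2 PATH KERNELS AND STABILITY

Writing the change in a model as an integral of gradient features underlies path kernels (Domingos, 2020) and loss path kernels (Chen et al., 2023). Our Proposition 1 is the coupling recursion of Hardt et al. (2016), adapted to clipping and Poisson batches. Chen et al. (2025) give its analogue for gradient flow. Lemma 1 is an elementary form of the kernel mean embedding bound (Smola et al., 2007), which [BWC] also uses. The ingredient for which we know no precedent in this setting is the support argument in Proposition 2.

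### 2.3 GAUSSIAN COMPARISON TOOLS

Tradeoff functions and Gaussian DP are due to Dong et al. (2022). Pierquin et al. (2025) transfer tradeoff bounds between laws that are close in total variation, and [BWC] applies this to Gaussians of equal variance. Lemma 2 follows the same plan, with a pointwise comparison of densities in place of Pinsker's inequality and a Taylor expansion.

## 3 PRELIMINARIES

### 3.1 PATH KERNELS

Let $w(t),w'(t)\in\mathbb R^p$, $0\le t\le T$, be two parameter paths. For a function $\psi(w;z)$ differentiable in $w$, set

$$K_\psi(z,z')=\int_0^T\Big(\langle\nabla\psi(w(t);z),\nabla\psi(w(t);z')\rangle+\langle\nabla\psi(w'(t);z),\nabla\psi(w'(t);z')\rangle\Big)dt.$$

All gradients are in $w$. For the training loss $\ell$, the kernel $K:=K_\ell$ is the kernel $K^\oplus_{\ell,T}$ of [BWC]. We write $\mathcal H$ for its RKHS, with $\|g\|_{\mathcal H}=\infty$ when $g\notin\mathcal H$. For independent probes $W,W'\sim\Pi$, put

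$$\kappa_1=\mathbb E_WK(W,W),\qquad \kappa_0=\mathbb E_{W,W'}K(W,W'),\qquad d_{\rm eff}=\kappa_1/\kappa_0.$$

Throughout, $K$ and $\kappa_1$ are finite.

**Lemma 1** (Mean bound). *Suppose that $g$ is measurable, $0\le R<\infty$, and*

$$\Big(\sum_{i=1}^N g(z_i)\Big)^2\le R^2\sum_{i,j=1}^NK(z_i,z_j)\qquad\text{for all }N\text{ and }z_1,\dots,z_N. \tag{4}$$

*Then $|\mathbb E_Wg(W)|\le R\sqrt{\kappa_0}$.*

*Proof.* The case $N=1$ shows that $g(W)$ is square integrable. Evaluate (4) at independent probes and take expectations. By Jensen's inequality,

$$N^2(\mathbb E_W g(W))^2\le R^2\big(N\kappa_1+N(N-1)\kappa_0\big).$$

Divide by $N^2$ and let $N\to\infty$. $\square$

Every $g\in\mathcal H$ satisfies (4) with $R=\|g\|_{\mathcal H}$, by Cauchy–Schwarz applied to $\sum_ig(z_i)=\langle g,\sum_iK(\cdot,z_i)\rangle_{\mathcal H}$.

### 3.2 $f$-DIFFERENTIAL PRIVACY

The tradeoff function of two laws is

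$$\mathcal T(P,Q)(\alpha)=\inf\{1-\mathbb E_Q\phi:\ 0\le\phi\le1,\ \mathbb E_P\phi\le\alpha\}.$$

We write $G_\mu=\mathcal T(\mathcal N(0,1),\mathcal N(\mu,1))$. For $\alpha\in(0,1)$, the value $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$ is strictly decreasing in $\mu\ge0$. By an affine change of variable, $\mathcal N(m,r^2)$ and $\mathcal N(m',r^2)$ have tradeoff $G_{|m-m'|/r}$.

### 3.3 DIFFERENTIALLY PRIVATE STOCHASTIC GRADIENT DESCENT

On a dataset $D=(\xi_1,\dots,\xi_n)$, the iterates are

$$w_{t+1}=w_t-\frac{\eta_t}{b}\Big(\sum_{i\in\mathcal B_t}\operatorname{clip}_C\nabla\ell(w_t;\xi_i)+\sigma C\zeta_t\Big),\qquad t=0,\dots,T-1.$$

Here $\operatorname{clip}_C$ is the projection onto the ball of radius $C$. Each index enters $\mathcal B_t$ independently with fixed probability $q=b/n$, and $\zeta_t\sim\mathcal N(0,I_p)$. Batches and noise are drawn independently at each step. We take $C,\sigma,\eta_t>0$ and, except in §4.5, $T\ge2$. Put $\tau=\sum_t\eta_t$.

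Let $D'$ differ from $D$ in one record. As in [BWC], its iterates $w'_t$ use the same initialization, batches and noise, and $w(t),w'(t)$ are the piecewise linear interpolations.

## 4 THE MECHANISM OF AMPLIFICATION

### 4.1 PROBLEM DEFINITION AND ASSUMPTIONS

For a generator $f_w$ and a scalar score $s$, define

$$h(w;z)=s(f_w(z)),\qquad m(w)=\mathbb E_Wh(w;W),\qquad \Delta f=h(w_T;\cdot)-h(w'_T;\cdot).$$

Given the training run, let $P$ and $Q$ be the laws of $h(w_T;W)$ and $h(w'_T;W)$. An expectation $\mathbb E$ without a subscript averages over the run. These are the conventions of [BWC, App. C.3].

Let $\gamma_d$ be the larger of the total variation distances from $P$ and $Q$ to the Gaussians with their respective means and variances. This definition presupposes that the variances $\sigma_D^2,\sigma_{D'}^2$ are positive and finite. Set

$$\bar\sigma^2=\frac{\sigma_D^2+\sigma_{D'}^2}2,\qquad \omega=c_0\frac{|\sigma_D^2-\sigma_{D'}^2|}{\bar\sigma^2},\qquad \mu_{\rm eff}=\frac{|m(w_T)-m(w'_T)|}{\bar\sigma}.$$

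The universal constant $c_0$ is unspecified in [BWC]. Any $c_0\ge1/2$ works below.

The first three assumptions are those of [BWC]. Their constants are nonrandom, and they hold almost surely over training. Assumption 3 enters the original theorem through the stability proposition that it cites.

**Assumption 1** (Regularity). *The network has finite width, is differentiable and has 1-Lipschitz activations. The score is smooth with bounded gradient. The first two derivatives of the release in the Gaussian latent variable have finite fourth moments.*

Of this assumption we use only differentiability.

**Assumption 2** (Kernel scale). *There are $C_T>0$ and $a\ge1$ with $C_T/a\le\kappa_0\le aC_T$. Consequently $\kappa_1=\Theta(C_Td_{\rm eff})$.*

**Assumption 3** (Lipschitz loss gradients). *For all $t$ and $z$,*
$$\|\nabla\ell(w(t);z)-\nabla\ell(w'(t);z)\|\le L\|w(t)-w'(t)\|.$$

The original proof also uses the following three conditions. They do not follow from Assumptions 1–3, as §5 shows.

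- **(V) Variance floor:** $\bar\sigma^2\ge c_v^2\kappa_1$ for a constant $c_v>0$. Step 4 of [BWC, App. C.3] asserts the two-sided version and attributes it to Assumption 2.
- **(S) Score domination:** $c_s^2K-K_h$ is a positive semidefinite kernel for a constant $c_s$. This is asserted in [BWC, §4.2], where it serves to pass from the loss to the score.
- **(N) Normalization:** $C_T=O(1)$. Step 4 absorbs a factor of order $\sqrt{C_T}$ into its implied constant.

### 4.2 STABILITY OF THE MEAN SCORE IN DP–SGD

We first bound the distance between the weights and then transfer the bound to the mean score. Let $\Delta_t=w_t-w'_t$ and $R_t=\sum_{k<t}\|\Delta_{k+1}-\Delta_k\|$, so that $\|\Delta_t\|\le R_t$.

**Proposition 1** (Stability of the weights). *Under Assumption 3,*

$$\mathbb ER_T\le\frac{2C\tau e^{L\tau}}n\qquad\text{and}\qquad R_T\le\frac{2C\tau e^{L\tau/q}}{qn}.$$

*Proof.* Let $I_t$ indicate that $\mathcal B_t$ contains the differing record. The noise cancels in $\Delta_{t+1}-\Delta_t$. Since clipping is 1-Lipschitz, each shared record changes the gradient sum by at most $LR_t$. The differing record changes it by at most $2C$. Hence

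$$R_{t+1}\le\Big(1+\frac{L\eta_t|\mathcal B_t|}{b}\Big)R_t+\frac{2C\eta_tI_t}{b},\qquad R_0=0.$$

The batch is independent of $R_t$, with $\mathbb E|\mathcal B_t|=b$ and $\mathbb EI_t=b/n$. Thus $\mathbb ER_{t+1}\le e^{L\eta_t}\mathbb ER_t+2C\eta_t/n$, and iteration gives the first bound. For the second, use $|\mathcal B_t|\le n$ and $I_t\le1$ instead. $\square$

The kernel controls the score only along the two paths, whereas we must compare their two endpoints. The Gaussian noise closes this gap, because the last step of a path can be any segment in $\mathbb R^p$.

**Proposition 2** (The mean score is Lipschitz). *Under Assumptions 1–2 and (S), almost surely*

$$|m(w_T)-m(w'_T)|\le M\|w_T-w'_T\|,\qquad M=c_s\sqrt{aC_T}.$$

*Proof.* Put $v=w_T-w_{T-1}$ and $g=h(w_T;\cdot)-h(w_{T-1};\cdot)$. The fundamental theorem of calculus and Cauchy–Schwarz give

$$\Big(\sum_ig(z_i)\Big)^2=\Big(\int_{T-1}^T\Big\langle\sum_i\nabla h(w(t);z_i),\,v\Big\rangle dt\Big)^2\le\|v\|^2\sum_{i,j}K_h(z_i,z_j). \tag{5}$$

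By (S), Lemma 1 applies with $R=c_s\|v\|$. Therefore

$$|m(x)-m(y)|\le M\|x-y\| \tag{6}$$

holds almost surely at $(x,y)=(w_T,w_{T-1})$. Both means exist, since $h(w_T;W)$ and $g(W)$ are integrable.

Every update adds nondegenerate Gaussian noise and $T\ge2$, so $(w_T,w_{T-1})$ has a strictly positive density on $\mathbb R^{2p}$. Hence (6) holds for Lebesgue almost every pair $(x,y)$.

Call $x$ *good* if (6) holds for almost every $y$. By Fubini's theorem almost every $x$ is good. Since $w_T$ and $w'_T$ have densities, both are almost surely good. If $x$ and $x'$ are good, then

$$|m(x)-m(x')|\le M(\|x-y\|+\|x'-y\|)$$

for almost every $y$. Letting $y\to x$ through such points completes the proof. $\square$

### 4.3 GAUSSIAN APPROXIMATION ERROR

The envelope itself needs no assumption on training.

**Lemma 2** (Gaussian envelope). *Inequality (1) holds whenever $P$ and $Q$ have positive finite variances.*

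*Proof.* Let $p_r,p_{r'}$ be Gaussian densities with a common mean and standard deviations $r\le r'$. Then $p_{r'}\ge(r/r')p_r$ pointwise, so their total variation distance is

$$\int(p_r-p_{r'})_+\le1-\frac r{r'}\le\frac{r'^2-r^2}{r'^2}.$$

For $\{r,r'\}=\{\sigma_D,\bar\sigma\}$ or $\{\sigma_{D'},\bar\sigma\}$, this is at most $|\sigma_D^2-\sigma_{D'}^2|/(2\bar\sigma^2)\le\omega$. By the triangle inequality, $P$ is within $\varepsilon$ of $\bar P=\mathcal N(m(w_T),\bar\sigma^2)$, and $Q$ is within $\varepsilon$ of $\bar Q=\mathcal N(m(w'_T),\bar\sigma^2)$.

A test with $\mathbb E_P\phi\le\alpha$ therefore has $\mathbb E_{\bar P}\phi\le\alpha+\varepsilon$, and so

$$1-\mathbb E_Q\phi\ge1-\mathbb E_{\bar Q}\phi-\varepsilon\ge G_{\mu_{\rm eff}}(\alpha+\varepsilon)-\varepsilon.\qquad\square$$

### 4.4 FROM STABILITY TO TEST INDISTINGUISHABILITY

**Theorem 1** (Corrected amplification theorem). *Under Assumptions 1–2 and (V), the envelope (1) holds, and almost surely*

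$$\mu_{\rm eff}\le\frac{\sqrt{aC_T}}{c_v}\cdot\frac{\|\Delta f\|_{\mathcal H}}{\sqrt{\mathbb E_WK(W,W)}}. \tag{7}$$

*If Assumption 3 and (S) also hold, then*

$$\mathbb E\big[\sqrt{d_{\rm eff}}\;\mu_{\rm eff}\big]\le\frac{ac_s}{c_v}\cdot\frac{2C\tau e^{L\tau}}{n}. \tag{8}$$

*With $\tau/q$ in place of $\tau$, the bound (8) holds almost surely, without the expectation.*

*Under (N), inequality (7) gives (2). Likewise (8) gives (3), whose formulation presupposes a nonrandom $d_{\rm eff}$.*

*Proof.* Lemma 2 gives (1). Lemma 1 gives $|m(w_T)-m(w'_T)|\le\sqrt{aC_T}\,\|\Delta f\|_{\mathcal H}$, and division by $\bar\sigma\ge c_v\sqrt{\kappa_1}$ gives (7).

Since $\kappa_1\ge C_Td_{\rm eff}/a$, Proposition 2 and (V) give

$$\sqrt{d_{\rm eff}}\;\mu_{\rm eff}\le\frac{c_s\sqrt{aC_T}\,R_T}{c_v\sqrt{C_T/a}}=\frac{ac_s}{c_v}R_T.$$

Proposition 1 now gives both forms of (8). Finally, under (N) the factor $\sqrt{C_T}$ can be absorbed into the constants. $\square$

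### 4.5 A BOUND FOR A SINGLE TRAINING RUN

Proposition 2 uses Assumption 2 on almost every run, which is a strong requirement. If the score has Lipschitz parameter gradients, one run suffices. This subsection is not needed for Theorem 1.

**Proposition 3** (Single-run bound). *Let $T\ge1$. Fix a run on which (S) and Assumption 3 hold, and on which $h$ also satisfies Assumption 3, with constant $L_h$. Let $\Lambda=\int_0^T\|\dot w'(t)\|dt$. Then*

$$\mu_{\rm eff}\le\frac{c_s\sqrt{\kappa_0}+L_h\Lambda}{\bar\sigma}\cdot\frac{2C\tau e^{L\tau/q}}{qn}.$$

*Proof.* Since $w_0=w'_0$,

$$\Delta f(z)=\int_0^T\langle\nabla h(w(t);z),\dot w-\dot w'\rangle dt+\int_0^T\langle\nabla h(w(t);z)-\nabla h(w'(t);z),\dot w'\rangle dt.$$

We have $\int_0^T\|\dot w-\dot w'\|^2dt\le R_T^2$. As in (5), the first integral therefore satisfies (4) with $R=c_sR_T$. The second is at most $L_hR_T\Lambda$ in absolute value. Apply Lemma 1 and the second bound of Proposition 1, whose proof concerns only the given run. $\square$

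When the score is the loss, the conditions on $h$ hold with $c_s=1$ and $L_h=L$, so this bound needs only the printed assumptions. If Assumption 2, (V) and (N) hold on the run, it gives $\mu_{\rm eff}\lesssim(1+\Lambda)/(n\sqrt{C_Td_{\rm eff}})$. The path length $\Lambda$ plays the role of the path-energy term in the constant of [BWC].

## 5 COUNTEREXAMPLES AND SHARPNESS

One family of affine generators shows that each of (V), (S) and (N) is needed.

**The model.** Let $w=(u,v)\in\mathbb R\times\mathbb R^d$ and $z=(x,y,r)\in\mathbb R\times\mathbb R^d\times\mathbb R$. The probe is $W=(1,Z,Z_0)$, where $(Z,Z_0)$ is standard Gaussian and the first coordinate is a bias input. Fix $\lambda,A\ge1$ and $\rho\ge0$. The network has two linear outputs, of which the loss reads the first and the score reads the second:

$$\ell(w;z)=\lambda(ux+\langle v,y\rangle),\qquad h(w;z)=Aux+\langle v,y\rangle+\rho r.$$

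Take $T=2$, $\eta_0=\eta_1=C=\sigma=1$, $w_0=0$ and $b=qn\ge1$. All records of $D$ are zero, and $D'$ replaces one of them by $(1,0,0)$.

**The assumptions.** The kernels are

$$K(z,z')=4\lambda^2(xx'+\langle y,y'\rangle),\qquad K_h(z,z')=4(A^2xx'+\langle y,y'\rangle).$$

Thus Assumptions 1–3 hold with $a=1$, $C_T=4\lambda^2$, $d_{\rm eff}=d+1$ and $L=0$. Condition (S) holds with $c_s=A/\lambda$. Since $\bar\sigma^2\ge\rho^2$, condition (V) holds with $c_v^2=1/8$ whenever $\rho=\lambda\sqrt d$.

**The exact tradeoff.** The nonzero record has clipped gradient $(1,0)$, and all other records have zero gradient. Hence

$$u_2-u'_2=J/b,\qquad v_2=v'_2\sim\mathcal N(0,2I_d/b^2),$$

where $J\sim\mathrm{Bin}(2,q)$ is independent of $v_2$. The laws $P,Q$ are Gaussian with the same variance. So $\gamma_d=\omega=0$, and their tradeoff is exactly $G_{\mu_{\rm eff}}$, with

$$\mu_{\rm eff}=\frac{AJ}{b\sqrt{\rho^2+\|v_2\|^2}}.$$

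In particular, no smaller parameter satisfies (1). Jensen's inequality gives

$$\mathbb E\mu_{\rm eff}\ge\frac{2A}{n\sqrt{\rho^2+2d/b^2}}. \tag{9}$$

Also $\Delta f(z)=AJx/b$, so $\|\Delta f\|_{\mathcal H}=AJ/(2\lambda b)$. The right side of (2) therefore has expectation $A/(2\lambda^2n\sqrt{d+1})$, and the right side of (3) equals $1/(2\lambda n\sqrt{d+1})$. Dividing (9) by these two quantities gives the following lower bounds.

| Condition dropped | $(\lambda,A,\rho)$ | Limit | Ratio for (2) | Ratio for (3) |
|---|---|---|---|---|
| (V) | $(1,1,0)$ | $n\to\infty$ | $\ge2qn$ | $\ge2qn$ |
| (S) | $(1,A,\sqrt d)$ | $A\to\infty$ | $\ge2$ | $\ge2A$ |
| (N) | $(\lambda,\lambda,\lambda\sqrt d)$ | $\lambda\to\infty$ | $\ge2\lambda$ | $\ge2\lambda$ |
| none | $(1,1,\sqrt d)$ | all $n,d$ | $\ge2$ | $\ge2$ |

In each row, the conditions that are not dropped hold with absolute constants.

**Failure of the printed theorem.** In the first row the score equals the loss, and the model and all hyperparameters stay fixed as $n$ grows. Yet $\mathbb E\mu_{\rm eff}\ge q\sqrt{2/d}$ for every $n$. Thus (2) and (3) fail even if their constants may depend on the model and the dimension. The reason is that $K$ measures sensitivity to the weights, which gives no lower bound on the variance of the output.

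Initializing $v$ at a unit vector does not restore the claimed scaling. In that case (9) holds with $1$ in place of $\rho^2$, so both ratios are at least $2\sqrt d$ once $b^2\ge d$.

**Necessity and sharpness.** The second and third rows show that (S) and (N) cannot be dropped either. The last row satisfies every hypothesis of Theorem 1 and attains its rate in both $n$ and $d_{\rm eff}$. Appendix A shows that the exponential dependence on $\tau$ in (8) is also unavoidable.

## 6 CONCLUSION

The dimension-aware envelope follows from three estimates. Coupled DP–SGD runs end $O(1/n)$ apart, the mean score is $O(\sqrt{C_T})$-Lipschitz, and the standard deviation of the score is at least of order $\sqrt{C_Td_{\rm eff}}$. The last estimate supplies all of the gain from dimension, and it must be assumed or checked. An audit based on the envelope should therefore measure the variance of the score, since the kernel diagonal cannot stand in for it.

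## REFERENCES

- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. *CCS*, 2016.
- M. S. M. S. Annamalai, G. Ganev, E. De Cristofaro. "What do you want from theory alone?" Experimenting with tight auditing of differentially private synthetic data generation. *USENIX Security*, 2024.
- [BWC] *Beyond Worst-Case: Dimension-Aware Privacy for Black-Box Generative Models.* Anonymous manuscript.
- Y. Chen et al. Analyzing generalization of neural networks through loss path kernels. *NeurIPS*, 2023.
- Y. Chen, Z. Wang, W. Huang, A. Han, T. Suzuki, A. Mazumdar. Generalization bound of gradient flow through training trajectory and data-dependent kernel. arXiv:2506.11357, 2025.
- P. Domingos. Every model learned by gradient descent is approximately a kernel machine. arXiv:2012.00152, 2020.
- J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 2022.
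- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
- R. Min, X. Shen. Privacy and release size in synthetic data: Optimal disclosure power. arXiv:2612.18601, 2026.
- C. Pierquin, A. Bellet, M. Tommasi, M. Boussard. Privacy amplification through synthetic data: Insights from linear regression. *ICML*, 2025.
- C. Pierquin, A. Bellet, M. Tommasi, M. Boussard. Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895, 2026.
- A. Smola, A. Gretton, L. Song, B. Schölkopf. A Hilbert space embedding for distributions. *ALT*, 2007.
- T. Steinke, M. Nasr, et al. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. arXiv:2410.06186, 2024.

## A DEPENDENCE ON THE STEP SIZES

The constant hidden in (3) comes from Proposition 1 of [BWC], which asserts $\mathbb E\|\Delta\ell\|_{\mathcal H}\le B_T/n$ for $\Delta\ell=\ell(w_T;\cdot)-\ell(w'_T;\cdot)$. There,

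$$B_T=2C\|\eta\|_2\Big(\sqrt{E_T^\oplus}\,e^{c_1L^2\|\eta\|_2^2}+q^{-1/2}\Big),\qquad E_T^\oplus=\int_0^T\big(\|\dot w\|^2+\|\dot w'\|^2\big)dt.$$

This exponent involves $\sum_t\eta_t^2$, whereas ours involves $\sum_t\eta_t$. The smaller exponent arises because Lemma 4 of [BWC] omits the cross term when expanding $\|\Delta_{t+1}\|^2$. We show that it cannot be achieved.

Use the probe and datasets of §5 with $d=1$. For an integer $k\ge2$, take

$$h=\ell=ux+vy+\tfrac12\cos u+kr,\qquad T=k^2,\quad\eta_t=1/k,\quad C=2,\quad q=\sigma=1,\quad w_0=0.$$

Then $\|\eta\|_2=1$, $\tau=k$ and $L=1/2$. Moreover $k^2/2\le\kappa_0\le9k^2/2$ and $\kappa_1=\kappa_0+2k^2$, while $\bar\sigma^2\ge k^2$. So Assumptions 1–3, (V) and (S) hold with $C_T=k^2$ and with $a,c_v,c_s$ independent of $k$.

Clipping is never active, so

$$u_{t+1}-u'_{t+1}=u_t-u'_t+\frac{\sin u_t-\sin u'_t}{2k}+\frac1{kn}.$$

Fix $k$ and the noise, and let $n\to\infty$. By induction, every iterate has norm at most $c(k)(1+\sum_t\|\zeta_t\|)/n$. Hence $\bar\sigma\to k$, and $B_T\to4$ both pointwise and in mean.

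The limits $e_t=\lim_n n(u_t-u'_t)$ satisfy $e_0=0$ and $e_{t+1}=(1+\frac1{2k})e_t+\frac1k$. Therefore

$$e_T=2\Big(\big(1+\tfrac1{2k}\big)^{k^2}-1\Big)\ge2\big((3/2)^k-1\big).$$

Since $m(w)=u+\frac12\cos u$, we also have $n(m(w_T)-m(w'_T))\to e_T$. Fatou's lemma and Lemma 1 give

$$\liminf_{n\to\infty}n\,\mathbb E\mu_{\rm eff}\ge\frac{e_T}k,\qquad \liminf_{n\to\infty}n\,\mathbb E\|\Delta\ell\|_{\mathcal H}\ge\frac{e_T}{3k}.$$

As $d_{\rm eff}\ge1$, the first inequality shows that the constant in (8) must grow exponentially in $\tau$, even when $\sum_t\eta_t^2=1$. The second contradicts Proposition 1 of [BWC] for large $k$. $\square$
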